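# A SHORT CONVERGENCE PROOF FOR AN INEXACT AUGMENTED LAGRANGIAN METHOD IN SPARSE SOURCE IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yan, Wu and Bai proved strong convergence and non-ergodic rates for an inexact augmented Lagrangian method applied to an initial source identification problem with $L^1$ and $L^2$ regularization. We give a shorter proof under the same assumptions: a positive $L^2$ weight, nondecreasing positive penalty parameters $\sigma_k$, and summable sub-problem residuals. A single inner product shows that the multiplier error contracts, up to a multiple of the residual that is independent of $\sigma_k$. Summing this inequality yields both the convergence and the rates. No duality theory or weighted energy estimate is needed. The proof also improves the penalty-dependent term in the squared optimality residual from $o(1/\sigma_k)$ to $o(1/\sigma_k^2)$, and the best-iterate rate from $o(1/k)$ to $o(1/k^2)$.

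**Key words:** *sparse source identification, inexact augmented Lagrangian method, strong convergence, convergence rate*

**Mathematics Subject Classification:** *49M37, 65K10, 90C25*

## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be a domain, and let $\varphi$ solve the diffusion-advection equation

$$\begin{cases}\partial_t\varphi-d\Delta\varphi+v\cdot\nabla\varphi=0, & \text{in }\ \Omega\times(0,T),\\ \varphi=0, & \text{on }\ \partial\Omega\times(0,T),\\ \varphi(\cdot,0)=u, & \text{in }\ \Omega,\end{cases}\tag{1.1}$$

with diffusivity $d>0$ and velocity $v$. One wishes to recover a sparse source $u$ from an observation $u_T$ of $\varphi(\cdot,T)$. This ill-posed problem has been regularized with the norm of measures [4], with the $L^1$ norm [10], and with both the $L^1$ and $L^2$ norms [3]. The last choice leads to

$$\min_{u\in L^2(\Omega)}\ \frac12\|\varphi(\cdot,T)-u_T\|_{L^2(\Omega)}^2+\frac\tau2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)},\qquad \tau,\beta>0.\tag{1.2}$$

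Wang, Yan, Wu and Bai [13] solve (1.2) by an inexact augmented Lagrangian method (ALM) with nondecreasing penalties $\sigma_k>0$ and summable residuals $e^k$. Their main result is that the iterates and multipliers converge strongly in $L^2(\Omega)$ [13, Theorem 5.3]. For the squared optimality residual $G_k$, defined in (4.5) below, they obtain in [13, Theorem 5.4]

$$G_{k+1}\le\|e^{k+1}\|^2+o(1/\sigma_k)\ \text{ if }\sigma_k\to\infty,\qquad \min_{0\le i\le k}G_{i+1}=o(1/k)\ \text{ otherwise}.\tag{1.3}$$

The printed version of the first estimate replaces $\|e^{k+1}\|$ by a tolerance with a shifted index; see Remark 4.4. The proof in [13] starts from a variational inequality in three variables. A three-point identity and two applications of Young's inequality turn it into an energy estimate weighted by $1/\sigma_k$, which telescopes because the penalties are monotone. We know of no other published proof under these assumptions.

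The classical alternative is due to Rockafellar. He identified the ALM with the proximal point algorithm for the dual problem [12], and the resolvent of a strongly monotone operator is a contraction [11]. Lee and Park [9] give a recent treatment along these lines for exact iterations in finite dimensions. This route requires constructing the dual problem, proving its strong concavity, and transferring the sub-problem error to the resolvent. Moreover, the usual transfer, through the objective gap as in [12], asks for summability of $\sqrt{\sigma_k}\,\|e^{k+1}\|$. For unbounded penalties this is more than [13] assumes.

Direct estimates of the multiplier error go back at least to Bertsekas [2], for smooth finite-dimensional problems and large penalties. Ito and Kunisch [6] study the ALM for non-smooth convex problems in Hilbert spaces. Rates for inexact iterations are derived from local error bounds in [8], and for twice differentiable, strongly convex costs under a relative error criterion in [7].

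The contraction principle used in this paper is therefore classical. Our contribution is to obtain the contraction for the *inexact* step directly, with an error constant independent of the penalty. We add the residual of the non-smooth block to the computed multiplier, which makes it an exact subgradient, and apply monotonicity once. Cauchy–Schwarz then gives a linear recursion for the multiplier error. Summing it shows that all errors are summable, which implies strong convergence and both estimates in (1.3).

Section 2 records the optimality conditions, and Section 3 recalls the method. Section 4 contains the proofs of convergence and of the rates. Section 5 concludes.

## 2 Preliminaries

Write $H=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $u_T\in H$. Products of $H$ carry the product Hilbert norm. The source $u$ is denoted by $u_0$ in [13].

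The map $\mathcal Lu:=\varphi(\cdot,T)$ is linear and bounded on $H$. Indeed, for constant coefficients, testing (1.1) with $\varphi$ gives $\frac12\partial_t\|\varphi\|^2=-d\|\nabla\varphi\|^2\le0$. Boundedness also holds, by Gronwall's inequality, for bounded measurable coefficients with $d$ bounded away from zero. We use no other property of (1.1).

Problem (1.2) is equivalent to

$$\min_{u,z\in H}\ f(u)+g(z)\quad\text{s.t.}\quad u=z,\tag{2.1}$$

where

$$f(u):=\frac12\|\mathcal Lu-u_T\|^2+\frac\tau2\|u\|^2,\qquad g(z):=\beta\|z\|_{L^1(\Omega)}.$$

The functional $g$ is proper, convex and lower semicontinuous. The gradient of $f$ is $Df(u)=Qu-\mathcal L^*u_T$, where $Q:=\mathcal L^*\mathcal L+\tau I$. Put $\kappa:=\|\mathcal L\|^2+\tau$. Since $Q$ is self-adjoint with spectrum in $[\tau,\kappa]$,

$$\|Q^{-1}y\|\le\frac{\|y\|}{\tau},\qquad \langle y,Q^{-1}y\rangle\ge\frac{\|y\|^2}{\kappa}\qquad\text{for all }y\in H.\tag{2.2}$$

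To write the optimality conditions we use two textbook facts about Hilbert spaces [1]. A proper, lower semicontinuous, strongly convex functional has exactly one minimizer. Also, $\partial(h_1+h_2)=Dh_1+\partial h_2$ when $h_1$ is convex and continuously differentiable and $h_2$ is proper, convex and lower semicontinuous. Applied to $f+g$, these facts show that there is exactly one triple $\omega^*=(u^*,z^*,\lambda^*)$ with

$$Df(u^*)+\lambda^*=0,\qquad \lambda^*\in\partial g(z^*),\qquad u^*=z^*.\tag{2.3}$$

It consists of the solution of (2.1) and its multiplier.

## 3 Inexact augmented Lagrangian method

For $\sigma>0$, let

$$L_\sigma(u,z;\lambda):=f(u)+g(z)+\langle\lambda,u-z\rangle+\frac\sigma2\|u-z\|^2.$$

The following method is Algorithm 1 of [13].

**Algorithm 1** (inexact ALM)

**Step 1:** Take $\lambda^0\in H$, $\sigma_0>0$ and tolerances $\epsilon_k\ge0$ with $\sum_k\epsilon_k<\infty$. Start with $k=0$.

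**Step 2:** Find $(u^{k+1},z^{k+1})$ and $e^{k+1}=(e_u^{k+1},e_z^{k+1})$ satisfying

$$e^{k+1}\in\partial_{(u,z)}L_{\sigma_k}(u^{k+1},z^{k+1};\lambda^k),\qquad\|e^{k+1}\|\le\epsilon_k.\tag{3.1}$$

**Step 3:** Put

$$\lambda^{k+1}=\lambda^k+\sigma_k(u^{k+1}-z^{k+1}).\tag{3.2}$$

Choose $\sigma_{k+1}\ge\sigma_k$, increase $k$ by one, and repeat from Step 2.

Step 2 is always possible, since $L_\sigma$ is strongly convex in $(u,z)$ and so has a minimizer. By (3.2) and the first equation of (2.3), the two components of the inclusion in (3.1) read

$$Q(u^{k+1}-u^*)=e_u^{k+1}-(\lambda^{k+1}-\lambda^*),\tag{3.3}$$

$$\lambda^{k+1}+e_z^{k+1}\in\partial g(z^{k+1}).\tag{3.4}$$

## 4 Convergence Analysis

Throughout this section, $\omega^k=(u^k,z^k,\lambda^k)$ is generated by Algorithm 1, $\omega^*$ is given by (2.3), and

$$a_k:=\|\lambda^k-\lambda^*\|.$$

The penalties may be bounded or unbounded.

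### 4.1 Global Convergence

The whole analysis rests on one estimate.

**Lemma 4.1.** *For every $k\ge0$,*

$$a_{k+1}\le\frac{\kappa}{\kappa+\sigma_k}\,a_k+\frac{3\kappa}{\tau}\,\epsilon_k.\tag{4.1}$$

*Proof.* Omit the superscript $k+1$, write $\sigma=\sigma_k$, and set $y:=\lambda+e_z-\lambda^*$. By (3.4) and (2.3), $y$ is the difference of subgradients of $g$ at $z$ and at $z^*=u^*$. Adding the two subgradient inequalities gives $\langle y,z-u^*\rangle\ge0$. Substituting (3.3) and (3.2), and then using (2.2) and Cauchy–Schwarz, we get

$$\begin{aligned}0&\le\sigma\langle y,u-u^*\rangle-\sigma\langle y,u-z\rangle\\ &=\sigma\langle y,Q^{-1}(e_u+e_z-y)\rangle+\langle y,\lambda^k-\lambda^*+e_z-y\rangle\\ &\le\|y\|\left[a_k+\Big(1+\frac{2\sigma}{\tau}\Big)\epsilon_k-\Big(1+\frac\sigma\kappa\Big)\|y\|\right].\end{aligned}\tag{4.2}$$

The bracket is thus non-negative, trivially so if $y=0$. Since $\kappa\ge\tau$, we have $1+\frac{2\sigma}\tau\le\frac{2\kappa}\tau\left(1+\frac\sigma\kappa\right)$, and hence

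$$\|y\|\le\frac{\kappa}{\kappa+\sigma}\,a_k+\frac{2\kappa}\tau\,\epsilon_k.$$

Now (4.1) follows from $a_{k+1}\le\|y\|+\epsilon_k$. □

The next theorem contains [13, Theorem 5.3].

**Theorem 4.2.** *The iterates of Algorithm 1 satisfy $\sum_{k\ge1}\|\omega^k-\omega^*\|<\infty$. In particular, $\omega^k\to\omega^*$ strongly in $L^2(\Omega)^3$.*

*Proof.* The factor of $a_k$ in (4.1) is at most $q:=\kappa/(\kappa+\sigma_0)<1$. Summing (4.1) over $0\le k<m$ gives, for every $m$,

$$(1-q)\sum_{k=0}^m a_k\le a_0+\frac{3\kappa}\tau\sum_{k=0}^\infty\epsilon_k.\tag{4.3}$$

So $\{a_k\}$ is summable. By (3.3), (2.2) and (3.2),

$$\|u^{k+1}-u^*\|\le\frac{\epsilon_k+a_{k+1}}{\tau},\qquad\|u^{k+1}-z^{k+1}\|\le\frac{a_k+a_{k+1}}{\sigma_k}.\tag{4.4}$$

Both right-hand sides are summable, as $\sigma_k\ge\sigma_0$. Their sum bounds $\|z^{k+1}-z^*\|$, because $z^*=u^*$. □

### 4.2 Convergence Rate

As in [13, (5.18)], optimality is measured by

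$$G_k:=\|e^k\|^2+\|u^k-z^k\|^2,\qquad k\ge1.\tag{4.5}$$

The following theorem implies both estimates in (1.3).

**Theorem 4.3.** *For the iterates of Algorithm 1, the following hold as $k\to\infty$, whether or not $\{\sigma_k\}$ is bounded.*

*(a)* $\ G_{k+1}=\|e^{k+1}\|^2+o(1/\sigma_k^2)$.

*(b)* $\ \min_{0\le i\le k}G_{i+1}=o(1/k^2)$.

*Proof.* (a) By (4.4) and (4.3), $\sigma_k\|u^{k+1}-z^{k+1}\|\le a_k+a_{k+1}\to0$.

(b) By (4.4), $\sqrt{G_{i+1}}\le\epsilon_i+(a_i+a_{i+1})/\sigma_0$, which is summable. The interval $[k/2,k]$ contains at least $k/2$ integers, so

$$\frac k2\,\min_{0\le i\le k}\sqrt{G_{i+1}}\le\sum_{i\ge k/2}\sqrt{G_{i+1}}\to0.$$

Squaring gives (b). □

The tail-sum argument in (b) is standard; see [5] for its use in splitting methods. The proof is now complete, and the remarks below are not needed for it.

**Remark 4.4.** Estimate (5.19) of [13] is printed as $G_{k+1}\le\epsilon_{k+1}^2+o(1/\sigma_k)$ for $\sigma_k\to\infty$. Its proof numbers the tolerances so that $\|e^k\|\le\epsilon_k$. With that numbering, Theorem 4.3(a) gives the printed estimate verbatim.

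With the numbering (3.1), which is the one in the algorithm of [13], the term $\epsilon_{k+1}^2$ must be read as $\epsilon_k^2$. To see this, take $\sigma_k=4^k$, $\epsilon_k=2^{-k}$ and a unit vector $h\in H$. Let $(u^{k+1},z^{k+1})$ minimize $L_{\sigma_k}(u,z;\lambda^k)-\epsilon_k\langle h,u\rangle$. Then (3.1) holds with $e^{k+1}=(\epsilon_kh,0)$, while

$$G_{k+1}-\epsilon_{k+1}^2\ge\epsilon_k^2-\epsilon_{k+1}^2=\frac{3}{4\sigma_k}.$$

**Remark 4.5.** Suppose that $\sigma_k\to\infty$ and $\epsilon_k=o(\rho^k)$ for some $\rho\in(0,1)$. By (4.1), the numbers $b_k:=a_k/\rho^k$ satisfy $b_{k+1}\le\frac12b_k+o(1)$ for large $k$, so $b_k\to0$. Then (4.4) gives $\|\omega^k-\omega^*\|=o(\rho^k)$.

For the choice $\sigma_k=\theta^k$ and $\epsilon_k=o(\theta^{-k})$ with $\theta>1$ in [13, Remark 5.5], this yields $G_k=o(\theta^{-2k})$, where (1.3) yields $o(\theta^{-k})$. If $\sigma_k\to\infty$ and $\epsilon_k^{1/k}\to0$, every $\rho\in(0,1)$ is admissible. The convergence is then R-superlinear, that is, $\|\omega^k-\omega^*\|^{1/k}\to0$.

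## 5 Conclusion

For $\tau>0$ and summable residuals, the strong convergence and the rates of the inexact ALM of [13] follow from the computation (4.2) and the summation (4.3). The same two steps give summable errors and the sharper rates of Theorem 4.3. Monotonicity of the penalties entered only through the bound $\sigma_k\ge\sigma_0$. The proof therefore applies to any penalties bounded away from zero, any bounded linear operator $\mathcal L$ on a real Hilbert space, and any proper, convex, lower semicontinuous $g$.
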